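# Sharp Measurement Thresholds for a Non-Negative Least Squares Network with Sub-Gaussian or Infinitely Divisible Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many random measurements a non-negative least squares network needs to recover a fixed non-negative $s$-sparse vector of length $N$ from noise-free data, and whether an optimally tuned $\ell_1$ penalty lowers that number. For i.i.d. weights from a fixed non-constant sub-Gaussian law with positive mean, with $s\to\infty$ and $s=o(N)$, both methods have the sharp threshold $2s\ln(N/s)$. This constant can be beaten. Let $s=N^{o(1)}$, and let the sum $Y$ of $s$ i.i.d. non-negative weights have a fixed non-constant infinitely divisible law with an exponential moment and Cramér transform $I$. Then the threshold is $s\ln N/C$, where $C$ is the minimum of $\mathrm E\,I(cY)$ over $c\ge0$ for the network and over $c\ge1$ for the penalized method. Within this class, the penalty can gain an arbitrarily large factor, but it gains nothing if the weights have a positive baseline. For $s=N^{o(1)}$, a suitable law needs fewer than $\frac67s\ln N$ measurements, and no i.i.d. law succeeds with $0.59\,s\ln N$.

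## I. Introduction

Non-negativity can take the place of a sparsity penalty. For suitable matrices, a sparse non-negative vector is the only non-negative solution of its measurement equations [2], and non-negative least squares (NNLS) recovers it without any tuning [3], [4].

Arts, Cordts, Gorin, Spehr and Mathar [1] proposed a network of limited integrators which solves NNLS, and used it to model the olfactory bulb. In their simulations, it performed about as well as non-negative basis pursuit denoising (NNBPDN) with a parameter selected in hindsight. Its performance also depended on the distribution of the weights. This raises three questions. How many measurements does the network need? When is the penalty superfluous? Which distribution of weights should be used?

For dense random matrices, the order $s\ln(N/s)$ is known to suffice [4]. For centered Gaussian matrices and $\ell_1$ minimization, Donoho and Tanner [5] found the leading constant 2 at strong undersampling. Their phase transition is universal among dense ensembles when the dimensions grow proportionally [6], [7]. These results do not give the constant for sparse or highly skewed weights.

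Our main contribution is a formula for the thresholds of both methods. It holds for infinitely divisible weights with an exponential moment and $s=N^{o(1)}$. It shows that the network can work with less than half the Gaussian number of measurements, and it decides when regularization helps. In the same range of $s$, we prove a lower bound for every i.i.d. ensemble, which our best ensemble meets within a factor of 1.46. For fixed sub-Gaussian laws with positive mean, including both laws used in [1], we show that the two thresholds equal $2s\ln(N/s)$ whenever $s\to\infty$ and $s=o(N)$. All thresholds concern exact recovery on a fixed support.

Section II collects the tools. Section III defines the model and states the results, which are proved in Section IV. Sections V and VI apply them to the choice of weights and to the role of regularization. Section VII concludes.

## II. Background

We write "whp" for "with probability tending to one as $N\to\infty$". The letter $K$ denotes constants which may depend on fixed laws and parameters, but not on the dimensions.

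### A. Infinitely Divisible Laws

A non-negative infinitely divisible variable $Y$ is a drift $d\ge0$ plus the sum of the points, called jumps, of a Poisson process with intensity $\Pi$ on $(0,\infty)$. Its essential infimum is $d$, and [9]

$$\Lambda(\theta):=\ln\mathrm E\,e^{\theta Y}=d\theta+\int(e^{\theta x}-1)\,\Pi(dx).$$

For each integer $s\ge1$, the function $\Lambda/s$ belongs in the same way to a law $\mu_s$. The sum of $s$ independent samples from $\mu_s$ is distributed as $Y$.

We call $Y$ *admissible* if, in addition, it is non-constant and $\Lambda$ is finite near some $\theta_1>0$. Put $\bar y=\mathrm EY$ and

$$I(z)=\sup_\theta\,\{\theta z-\Lambda(\theta)\}.$$

This function is convex and lower semicontinuous, vanishes only at $\bar y$, and is infinite below $d$. It is the sum of the non-increasing function $I^-(z)=I(\min\{z,\bar y\})$ and the non-decreasing function $I^+(z)=I(\max\{z,\bar y\})$. Since $\Lambda(\theta)\ge\theta\bar y+\theta^2\mathrm{Var}(Y)/2$ for $\theta\ge0$, we have $I^+(z)\le Kz^2$.

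For any real random variable $Y$, the function $q(z)=\min\{\mathrm P(Y\le z),\mathrm P(Y\ge z)\}$ satisfies

$$\mathrm P(q(Y)\le u)\le2u.\tag{1}$$

Chernoff's inequality gives $I\le\ln(1/q)$. Hence $\mathrm E\,I(Y)\le2\int_0^{1/2}\ln(1/u)\,du=1+\ln2$. For admissible $Y$, define

$$F(c)=\mathrm E\,I(cY),\qquad C_\tau=\min_{c\ge\tau}F(c),\qquad\tau\in\{0,1\}.\tag{2}$$

The minima exist because $F$ is lower semicontinuous and $F(c)\ge\theta_1c\bar y-\Lambda(\theta_1)$. It follows that $0<C_0\le C_1\le1+\ln2$.

### B. Random Convex Hulls and Kernels

The *depth* of $z\in\mathbb R^M$ with respect to a random vector $a$ is

$$\mathrm{dep}(z)=\inf_{y\ne0}\mathrm P\big(y^T(a-z)\ge0\big).$$

The $\varepsilon$-net theorem [10], applied to half-spaces with $z$ on their boundary, gives the following.

**Fact 1.** If $\mathrm{dep}(z)>p$ and $n\ge\max\{M,8/p\}$, then $z$ lies outside the convex hull of $n$ independent copies of $a$ with probability at most $2(2en/M)^M2^{-pn/2}$.

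**Fact 2.** Let $G\in\mathbb R^{M'\times N}$ have i.i.d. entries from a fixed non-constant sub-Gaussian law. Fix a set $S$ of $s\ge1$ indices. If $0<k\le N$ and $s+k\ln(eN/k)=o(M')$, then whp no non-zero $h\in\ker G$ satisfies $\|h_{S^c}\|_1\le\sqrt k\,\|h\|_2$.

Fact 2 is the escape theorem [11, Thm. 9.4.7], applied to normalized differences of disjoint pairs of rows. The unit vectors in question have Gaussian width at most $\sqrt s+K\sqrt{k\ln(eN/k)}$.

## III. System Model

Let $A\in\mathbb R^{M\times N}$ have columns $a_j$. Let $x_0\ge0$ have a fixed support $S$ of size $s\ge1$, and let the input be $b=Ax_0+\eta$. For $x(0)\ge0$, the network of [1] is

$$\dot x_i=\begin{cases}[A^T(b-Ax)]_i,&x_i>0,\\ \max\{0,[A^T(b-Ax)]_i\},&x_i=0.\end{cases}\tag{3}$$

This is the gradient flow of a convex function on the orthant, so it has a unique solution [12]. We compare it with NNBPDN,

$$\underset{x\ge0}{\text{minimize}}\quad\tfrac12\|Ax-b\|_2^2+\alpha\|x\|_1.\tag{4}$$

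Define the cones and events

$$\mathcal T_0=\{h:h_{S^c}\ge0\},\qquad\mathcal T_1=\{h\in\mathcal T_0:\mathbf 1^Th\le0\},\qquad\mathcal R_\tau=\{\ker A\cap\mathcal T_\tau=\{0\}\}.$$

Section IV-A shows that $\mathcal R_0$ means recovery by the network and $\mathcal R_1$ means recovery by optimally tuned NNBPDN. Clearly, $\mathcal R_0$ implies $\mathcal R_1$, and adding rows preserves both. Normalizing the columns, as in [1], does not affect $\mathcal R_0$. The event $\mathcal R_1$ always refers to the matrix without normalization.

We say that $\mathcal R_\tau$ *has threshold* $M^*$ if, for each fixed $\varepsilon>0$, it holds whp when $M\ge(1+\varepsilon)M^*$ and fails whp when $M\le(1-\varepsilon)M^*$.

**Theorem 1.** *Let $Y$ be admissible, let $s=N^{o(1)}$, and let $A$ have i.i.d. entries with law $\mu_s$. For $\tau\in\{0,1\}$, the event $\mathcal R_\tau$ has threshold*

$$M^*=\frac{s\ln N}{C_\tau}.$$

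*If $M\ge(1+\varepsilon)M^*$, then whp*

$$\|h\|_1\le K\frac sM\|Ah\|_1\qquad\text{for all }h\in\mathcal T_\tau.\tag{5}$$

**Theorem 2.** *Let $s=N^{o(1)}$. Let the entries of $A$ be independent, and identically distributed within each row. The row laws are arbitrary and may depend on $N$ and $s$. If*

$$M\le(1-\varepsilon)\frac{s\ln N}{1+\ln2}$$

*for a fixed $\varepsilon>0$, then $\mathcal R_0$ and $\mathcal R_1$ fail whp.*

Structured matrices achieve $\mathcal R_0$ with $2s+1$ rows [8]. The logarithm in Theorem 2 is therefore a cost of drawing the weights independently.

**Theorem 3.** *Let $A$ have i.i.d. entries from a fixed non-constant sub-Gaussian law with positive mean. If $s\to\infty$ and $s=o(N)$, then both $\mathcal R_0$ and $\mathcal R_1$ have threshold $2s\ln(N/s)$.*

The gain in Theorem 1 extends to every $s=o(N)$ if a vanishing fraction of dense rows is allowed.

**Theorem 4.** *Let $Y$ be admissible, $\varepsilon>0$, $s=o(N)$ and $L=\ln(N/s)$. Let $A$ have independent entries and consist of $\lceil(1+\varepsilon)sL/C_1\rceil$ rows with law $\mu_s$, $\lceil s\sqrt L\rceil$ rows uniform on $[0,1]$, and one row of ones. Then $\mathcal R_0$ holds whp.*

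## IV. Threshold Analysis

We first relate the events $\mathcal R_\tau$ to the two methods and develop a criterion for failure. We then prove the theorems in order. Throughout,

$$r=M/s,\qquad Y_m=\sum_{i\in S}A_{mi}.$$

### A. Equilibrium Points

Put $h=x-x_0\in\mathcal T_0$. If $x_i=0$, then $h_i\le0$ and $\dot x_i\ge[A^T(b-Ax)]_i$. The Lyapunov argument of [1] therefore gives

$$\frac d{dt}\|h\|_2^2\le2h^TA^T(\eta-Ah)\le\|\eta\|_2^2-\|Ah\|_2^2.\tag{6}$$

On $\mathcal R_0$, the minimum $\sigma$ of $\|Ah\|_2$ over unit vectors in $\mathcal T_0$ is positive. Thus

$$\|x(t)-x_0\|_2^2\le e^{-\sigma^2t}\|x(0)-x_0\|_2^2+\|\eta\|_2^2/\sigma^2.$$

For $\tau=0$, inequality (5) gives $\sigma\ge\sqrt M/(Ks)$, which bounds both the convergence time and the effect of noise. If $\mathcal R_0$ fails, the equations $Ax=Ax_0$ have another non-negative solution, which is an equilibrium for $\eta=0$. Hence $\mathcal R_0$ holds exactly when the noise-free network converges to $x_0$ from every initial state.

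On $\mathcal R_1$, the vector $x_0$ is the unique non-negative solution of least $\ell_1$ norm. The noise-free minimizers of (4) then tend to $x_0$ as $\alpha\downarrow0$. If $\mathcal R_1$ fails, fix a small non-zero $h\in\ker A\cap\mathcal T_1$. Whenever a minimizer $x$ is close to $x_0$, the vector $x+h$ is feasible and is also a minimizer. No choice of $\alpha$ can then bring all minimizers arbitrarily close to $x_0$.

### B. A Criterion for Failure

**Lemma 1.** *Let the columns be i.i.d., with $s\le M$ and $N/M\to\infty$. Fix $c>0$ with $c\ge\tau$, and put $z=cA_S\mathbf 1/s$. If $\mathrm{dep}(z)>(M/N)^{1-\delta}$ whp for a fixed $\delta>0$, then $\mathcal R_\tau$ fails whp.*

*Proof.* Condition on $A_S$ and apply Fact 1 to the other columns. Whp, $z=Aw$ for a probability vector $w$ supported on $S^c$. Then $h=w-(c/s)\mathbf 1_S$ is a non-zero vector in $\ker A\cap\mathcal T_\tau$. ∎

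All our failure statements use this lemma. For $x_0=\mathbf 1_S$, they also cover the noise-free network started at rest. Indeed, $x^*=(s/c)w$ is a solution whose support is disjoint from $S$. Applying (6) to $x^*$ gives $\|x(t)-x^*\|_2\le\|x^*\|_2<\|x_0-x^*\|_2$.

To bound the depth, we change the measure. For $0<\lambda\le1$, let

$$D_\lambda(\nu\|\mu)=\frac1\lambda\ln\int\Big(\frac{d\nu}{d\mu}\Big)^{1+\lambda}d\mu.$$

**Lemma 2.** *Let $a$ have independent coordinates with laws $\mu^{(m)}$, and let $B\ge1$. Suppose that, for each $m$ and each sign, there are a law $\nu_m^\pm$ and an integrable function $\xi_m^\pm(x)\le\pm(x-z_m)$ such that*

$$D_\lambda(\nu_m^\pm\|\mu^{(m)})\le D_m,\qquad\|(\xi_m^\pm)_+\|_{L^2(\nu_m^\pm)}\le B\int\xi_m^\pm\,d\nu_m^\pm.$$

*Then $\mathrm{dep}(z)\ge B^{-4/\lambda}\exp(-\sum_mD_m)$.*

*Proof.* Given $y$, choose the sign of $y_m$ in coordinate $m$, and let $\nu$ be the product of the chosen laws. Under $\nu$, the variable $W=\sum_m|y_m|\xi_m$ satisfies $W\le y^T(a-z)$ and $\|W_+\|_{L^2}\le B\,\mathrm EW$.

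If $\mathrm EW=0$, then $W=0$ almost surely. Otherwise, Cauchy–Schwarz gives $\nu(W>0)\ge B^{-2}$. In both cases, the half-space $H=\{y^T(a-z)\ge0\}$ has $\nu(H)\ge B^{-2}$. By Hölder's inequality,

$$\mathrm P(a\in H)\ge\nu(H)^{(1+\lambda)/\lambda}e^{-\sum_mD_m}.\qquad∎$$

### C. Recovery with Infinitely Divisible Weights

Here we prove (5), which implies the recovery part of Theorem 1. We begin with a dual description of $C_\tau$.

**Lemma 3.** *For each $\delta>0$, there is a bounded function $g$, with $\Lambda\circ g$ bounded, such that $v=\mathrm E[Yg(Y)]$ satisfies*

$$v-\mathrm E\,\Lambda(g(Y))\ge C_\tau-\delta.$$

*Moreover, $v=0$ if $\tau=0$, and $v\ge0$ if $\tau=1$.*

*Proof.* Exhaust the interior of the domain of $\Lambda$ by increasing compact intervals containing $[-1,\theta_1]$. Let $I_n(z)$ be the maximum of $\theta z-\Lambda(\theta)$ on the $n$-th interval. The maximizer $g_n(z)$ is unique, and $I_n'=g_n$.

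The functions $F_n(c)=\mathrm E\,I_n(cY)$ are differentiable, increase to $F$, and are at least $\theta_1c\bar y-\Lambda(\theta_1)$. Their minima over $c\ge\tau$, attained at points $c_n$, therefore converge to $C_\tau$.

Put $g(y)=g_n(c_ny)$, so that $v=F_n'(c_n)$. For $\tau=0$, we have $F_n'(0)=\bar y\,g_n(0)<0$, hence $c_n>0$ and $v=0$. For $\tau=1$, optimality gives $v\ge0$ and $(c_n-1)v=0$. In both cases, $v-\mathrm E\Lambda(g(Y))=F_n(c_n)$. Take $n$ large. ∎

Assume $r\ge(1+\varepsilon)\ln N/C_\tau$, so that $\ln s=o(r)$. We use the following concentration estimate. Let $\xi_{mi}$ be a function of row $m$ of $A_S$, the same function for every $m$, with $|\xi_{mi}|\le KA_{mi}$. Then

$$\max_{i\in S}\Big|\sum_m(\xi_{mi}-\mathrm E\xi_{mi})\Big|=o(r)\quad\text{whp}.\tag{7}$$

Indeed, $\mathrm E[A_{mi}^2e^{\theta_1A_{mi}}]=(e^{\Lambda/s})''(\theta_1)\le K/s$. For small $|u|$, this gives $\mathrm E\,e^{u(\xi_{mi}-\mathrm E\xi_{mi})}\le e^{Ku^2/s}$. A deviation of any fixed multiple of $r$ thus has probability exponentially small in $r$. A union bound over $S$ proves (7).

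*Coordinates outside the support.* Choose $\delta$ with $(1+\varepsilon)(C_\tau-3\delta)>C_\tau$, and set $y_m=g(Y_m)$. For $i\in S$, symmetry gives $\mathrm E[y_mA_{mi}]=v/s$. By (7), $y^Ta_i=rv+o(r)$ uniformly on $S$.

The other columns are independent of $y$. By the law of large numbers, whp

$$\mathrm E\big[e^{y^Ta_j-r(v-\delta)}\mid A_S\big]=\exp\Big(\frac1s\sum_m\Lambda(y_m)-r(v-\delta)\Big)\le e^{-r(C_\tau-3\delta)}\tag{8}$$

for $j\notin S$. The right side is $o(1/N)$, so whp $y^Ta_j\le r(v-\delta)$ for all these $j$. Since $v\,\mathbf 1^Th\le0$ on $\mathcal T_\tau$, expanding $y^TAh$ yields

$$\delta r\|h_{S^c}\|_1\le K\|Ah\|_1+o(r)\|h_S\|_1\qquad(h\in\mathcal T_\tau).\tag{9}$$

*Coordinates in the support.* Write $A'_{mi}=A_{mi}-d/s\ge0$, and choose $x_*>0$ with $\pi:=\Pi([x_*,\infty))>0$. Say that $i\in S$ *owns* row $m$ if

$$A'_{mi}\ge x_*,\qquad\sum_{i'\in S\setminus\{i\}}A'_{mi'}\le x_*/2.$$

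A row has at most one owner. It has one with probability at least $s(1-e^{-\pi/s})\,\mathrm P(Y-d\le x_*/2)$, which is bounded away from zero.

Let $\chi_{mi}$ equal $1$ if $i$ owns row $m$, $-1$ if another index owns it, and $0$ otherwise. The triangle inequality in the owned rows gives

$$\|A'_Sh_S\|_1\ge\sum_{i\in S}|h_i|\sum_m\chi_{mi}A'_{mi}.$$

In an owned row, $\sum_i\chi_{mi}A'_{mi}\ge x_*/2$. By symmetry, $\mathrm E[\chi_{mi}A'_{mi}]\ge1/(Ks)$. Thus (7) gives $r\|h_S\|_1\le K\|A'_Sh_S\|_1$.

To restore the drift, apply (7) to the column sums. This gives $r\bar y\,|\mathbf 1^Th_S|\le\|A_Sh_S\|_1+o(r)\|h_S\|_1$. Also, $\|A'_Sh_S\|_1\le\|A_Sh_S\|_1+dr|\mathbf 1^Th_S|$. Hence $r\|h_S\|_1\le K\|A_Sh_S\|_1$.

Finally, $\mathrm P(\|a_j\|_1>Kr)\le e^{r\Lambda(\theta_1)-\theta_1Kr}=o(1/N)$ for large $K$. Therefore, whp

$$r\|h_S\|_1\le K\|Ah\|_1+Kr\|h_{S^c}\|_1.$$

Substituting (9) and absorbing the $o(r)$ term proves (5). ∎

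### D. Failure with Infinitely Divisible Weights

By monotonicity in the rows, take $M=\lfloor(1-\varepsilon)s\ln N/C_\tau\rfloor$. Let $c_*$ attain the minimum in (2), and fix $\delta>0$. Since $I^-$ is non-increasing and $I^+$ grows at most quadratically, we can choose $c_*<c_-<c<c_+$ with

$$\mathrm E\,I^-(c_-Y)+\mathrm E\,I^+(c_+Y)\le C_\tau+\delta.\tag{10}$$

We apply Lemma 2 to $z_m=cY_m/s$, with $\xi_m^\pm(x)=\pm(x-z_m)$.

*Lowering a coordinate.* If $Y_m=0$, let $\nu_m^-$ be the point mass at zero. Then $\xi_m^-=0$ almost surely and $sD_\lambda=I(0)$.

Otherwise $c_-Y_m>d$, since $I(c_*Y_m)$ is almost surely finite. Choose $\theta\le0$ with $\Lambda'(\theta)=\min\{c_-Y_m,\bar y\}$, and put

$$\nu_m^-(dx)=e^{\theta x-\Lambda(\theta)/s}\mu_s(dx).$$

We have $\xi_m^-\le z_m$ and $\int\xi_m^-d\nu_m^-\ge(1-c_-/c)z_m$, so a constant $B$ suffices. Moreover,

$$sD_\lambda(\nu_m^-\|\mu_s)=\frac{\Lambda((1+\lambda)\theta)-\Lambda(\theta)}\lambda-\Lambda(\theta).$$

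This is at most $-\Lambda(\theta)$ and tends to $I^-(c_-Y_m)$ as $\lambda\downarrow0$. For $\theta<0$,

$$-\Lambda(\theta)=I(c_-Y_m)+|\theta|c_-Y_m,\qquad I(c_*Y_m)\ge I(c_-Y_m)+|\theta|(c_--c_*)Y_m.$$

Thus $-\Lambda(\theta)\le K\,I(c_*Y_m)$, which is integrable. By dominated convergence, the expectation of $sD_\lambda$ is at most $\mathrm E\,I^-(c_-Y)+\delta$ for small $\lambda$.

*Raising a coordinate.* Take $R$ with $\Pi((0,R])>0$. Let $\mu_{s,R}\le\mu_s$ be the sub-probability law of an entry on the event that it has no jump larger than $R$. Its logarithmic Laplace transform is $\Lambda_R/s$, where

$$\Lambda_R(\theta)=d\theta+\int_{(0,R]}(e^{\theta x}-1)\,\Pi(dx)-\Pi((R,\infty)).$$

Put $u=\max\{c_+Y_m,\bar y\}$. Choose $\theta\ge0$ with $\Lambda_R'(\theta)=u$, and let

$$\nu_m^+(dx)=e^{\theta x-\Lambda_R(\theta)/s}\mu_{s,R}(dx).$$

This law has mean $u/s$ and variance $\Lambda_R''(\theta)/s\le Ru/s$. Since $\int\xi_m^+d\nu_m^+\ge(1-c/c_+)u/s$ and $u\ge\bar y$, we may take $B=K\sqrt s$. Because $\mu_{s,R}\le\mu_s$,

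$$sD_\lambda(\nu_m^+\|\mu_s)\le\frac{\Lambda_R((1+\lambda)\theta)-\Lambda_R(\theta)}\lambda-\Lambda_R(\theta).\tag{11}$$

The derivative $\Lambda_R'$ grows at least exponentially, so $\theta\le K\ln(2+u)$. Also, $\Lambda_R(2\theta)\le2\theta\bar y\,e^{2\theta R}$ and $\Lambda_R(\theta)\ge\Lambda_R(0)$. At $\lambda=1$, the right side of (11) is therefore bounded by a polynomial in $Y_m$, and is integrable.

As $\lambda\downarrow0$, it decreases to $\max_{\theta\ge0}\{\theta u-\Lambda_R(\theta)\}$. As $R\uparrow\infty$, this maximum decreases to $I(u)=I^+(c_+Y_m)$, because $\Lambda_R\uparrow\Lambda$ and the maximizers stay bounded. For large $R$ and then small $\lambda$, the right side of (11) thus has expectation at most $\mathrm E\,I^+(c_+Y)+\delta$.

*Combining the rows.* Let $D_m$ be the sum of the two bounds on $D_\lambda$. Then $sD_m$ is a fixed function of $Y_m$, with mean at most $C_\tau+3\delta$ by (10). Lemma 2 and the law of large numbers give, whp,

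$$\mathrm{dep}(z)\ge(Ks)^{-2/\lambda}e^{-r(C_\tau+4\delta)}.$$

For small $\delta$, this eventually exceeds $N^{-1+\varepsilon/2}$. Since $M=N^{o(1)}$, Lemma 1 completes the proof of Theorem 1. ∎

### E. Arbitrary Weight Distributions

We prove Theorem 2. After adding rows, assume $M=\lfloor(1-\varepsilon)s\ln N/(1+\ln2)\rfloor$, so that $s\le M$ for large $N$. Put $z_m=Y_m/s$ and $q_m=q(Y_m)$, with $q$ formed from the law of $Y_m$. By (1), whp all $q_m\ge M^{-2}$.

Fix a row with entry law $\mu$. We construct $\nu^+$; the construction of $\nu^-$ is its mirror image. Let $p=M^{-4}$, and choose a quantile $Q$ with

$$\mu((Q,\infty))\le p\le\mu([Q,\infty)).$$

For fresh samples $X_1,\dots,X_s$ from $\mu$, consider the event

$$E=\Big\{\sum_iX_i\ge Y_m,\ \max_iX_i\le Q\Big\}.$$

It has probability at least $q_m-sp\ge q_m(1-1/M)$. Let $\nu_0$ be the law of $X_1$ given $E$. By symmetry, its mean lies in $[z_m,Q]$. Its density with respect to $\mu$ is at most $1/\mathrm P(E)$. Relative entropy with respect to a product measure is superadditive over the marginals, so

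$$s\,\mathrm{KL}(\nu_0\|\mu)\le\ln(1/\mathrm P(E)).$$

Now set

$$\nu^+=(1-p)\nu_0+p\,\mu(\,\cdot\mid[Q,\infty)),\qquad\xi^+(x)=\min\{x,Q\}-z_m.$$

Then $\xi^+\le Q-z_m$ and $\int\xi^+d\nu^+\ge p(Q-z_m)$, so we may take $B=M^4$. The density of $\nu^+$ is at most $3/q_m$. By convexity, $s\,\mathrm{KL}(\nu^+\|\mu)\le\ln(1/q_m)+o(1)$, uniformly over the rows.

For $U\ge1$ and $0\le u\le U$, a comparison of second derivatives shows that

$$u^{1+\lambda}-1-(1+\lambda)(u-1)\le\lambda(1+\lambda)U^\lambda(u\ln u-u+1).$$

Integrating with $u=d\nu^+/d\mu$ gives

$$sD_\lambda(\nu^+\|\mu)\le(1+\lambda)(3/q_m)^\lambda\big(\ln(1/q_m)+o(1)\big).$$

The right side decreases in $q_m$. The $q_m$ are independent and, by (1), stochastically dominate the uniform law on $[0,1/2]$. Given $\delta>0$, a small fixed $\lambda$ therefore gives $\sum_mD_m\le r(1+\ln2+\delta)$ whp. By Lemma 2,

$$\mathrm{dep}(z)\ge M^{-16/\lambda}e^{-r(1+\ln2+\delta)}.$$

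For small $\delta$, Lemma 1 applies with $c=1$. ∎

### F. Generalization to Larger Sparsities

For larger $s$, a union bound over the columns loses too much. We instead allow a few exceptional columns.

**Lemma 4.** *Let $A$ contain rows $G$ as in Fact 2, with the corresponding $k$, and fix $\delta>0$. Suppose that whp the row space of $A$ contains a vector $f$ with*

$$\|f_S\|_2^2+\sum_{j\notin S}(\delta-f_j)_+^2\le\delta^2k.$$

*Then $\mathcal R_0$ holds whp.*

*Proof.* For $h\in\ker A\cap\mathcal T_0$, Cauchy–Schwarz gives $0=f^Th\ge\delta\|h_{S^c}\|_1-\delta\sqrt k\,\|h\|_2$. Fact 2 forces $h=0$. ∎

*Proof of Theorem 4.* Let $r$, $a_j$ and $y$ refer to the first block of rows, as in Section IV-C with $\tau=1$. The row of ones places the vector $f_j=v-y^Ta_j/r$ in the row space.

For $i\in S$, the variable $f_i$ has mean zero and variance at most $K/r$. Estimate (8) does not require $s=N^{o(1)}$. Together with $u_+^2\le e^u$, it gives, whp,

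$$\sum_{j\notin S}\mathrm E[(\delta-f_j)_+^2\mid A_S]\le r^{-2}Ne^{-r(C_1-3\delta)}\le s/r^2.$$

By Markov's inequality, the condition of Lemma 4 holds with $k=sL^{-3/4}$. This choice satisfies $s+k\ln(eN/k)=o(s\sqrt L)$. ∎

*Proof of Theorem 3.* Put $L=\ln(N/s)$. By monotonicity, it suffices to treat $r=2(1\pm\varepsilon)L+O(1)$. Rescale so that $A=\omega\mathbf 1\mathbf 1^T+Z$, where $\omega>0$ and the entries of $Z$ have mean zero and variance one.

Let $g=Z_S\mathbf 1/s$. Since $\mathrm Eg_m^2=1/s$ and $\mathrm Eg_m^4\le K/s^2$, whp

$$\|g\|_2^2=(1+o(1))r,\qquad\sum_mg_m^4=o(r),\qquad\mathbf 1^Tg=o(r).\tag{12}$$

*Recovery.* Put $y=g-\zeta\mathbf 1$, with $\zeta$ chosen so that $\omega\mathbf 1^Ty=-r$. Then $\zeta=O(1/s)$, and the first two estimates in (12) also hold for $y$. Let

$$f=-A^Ty/r=\mathbf 1-Z^Ty/r.$$

On the support, $f_S=\mathbf 1-Z_S^TZ_S\mathbf 1/M+\zeta Z_S^T\mathbf 1/r$. Each coordinate of $Z_S^TZ_S\mathbf 1/M$ has mean one and variance at most $K/r$, and $\mathrm E\|Z_S^T\mathbf 1\|_2^2=sM$. Hence $\|f_S\|_2^2=o(s)$ whp.

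The entries satisfy $\ln\mathrm E\,e^{uZ_{11}}\le(\frac12+\delta)u^2+Ku^4$ for all $u$. Using $u_+^2\le e^u$ again, we obtain, whp,

$$\sum_{j\notin S}\mathrm E[(\delta-f_j)_+^2\mid Z_S]\le Ne^{-(1/2-3\delta)r}=o(s)$$

for small $\delta$. Lemma 4 applies with $G=A$ and a suitable $k=o(s)$, since then $s+k\ln(eN/k)=o(sL)$.

*Failure.* We bound the depth of $g$ with respect to a fresh column $\tilde z$ of $Z$. Fix $\delta>0$, and call row $m$ *regular* if $|g_m|\le\delta'$. For small fixed $\delta'$, each regular row admits an exponential tilt of the entry law with mean $g_m$ and parameter at most $2|g_m|$ in modulus. Its variance lies in $[1/2,2]$, its fourth moment is bounded, and its relative entropy is at most $(\frac12+\delta)g_m^2$.

Fix a direction $y$. Under the product of these tilts, the sum

$$W=\sum_{m\text{ regular}}y_m(\tilde z_m-g_m)$$

has mean zero and satisfies $\mathrm EW^4\le K(\mathrm EW^2)^2$. By Hölder's inequality, $W\ge0$ has probability at least $1/(4K)$. The log-likelihood ratio has mean at most $(\frac12+\delta)\|g\|_2^2$ and variance at most $8\|g\|_2^2$. Chebyshev's inequality therefore gives, under the original law,

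$$\mathrm P(W\ge0)\ge K^{-1}\exp\big(-(\tfrac12+\delta)\|g\|_2^2-K\|g\|_2\big).$$

In each other row, $y_m(\tilde z_m-g_m)\ge0$ has probability at least $p_m=q(g_m)$, where $q$ now refers to a single entry. An average lies between its smallest and largest term, so $\mathrm P(p_m\le u)\le2su$. A row is irregular with probability at most $2e^{-s/K}$. By Cauchy–Schwarz,

$$\mathrm E[\ln(1/p_m);\ m\text{ irregular}]=o(1/s).$$

Thus, whp, the product of $p_m$ over the irregular rows is $e^{-o(r)}$. Independence of the coordinates gives $\mathrm{dep}(g)\ge e^{-(1/2+2\delta)r}$. Depth is invariant under translation, and $\ln(N/M)=(1-o(1))L$. For small $\delta$, Lemma 1 applies with $c=1$. ∎

## V. Application: Olfactory Mixture Decomposition

### A. Model Description

Interpret the rows as receptor types, the columns as odorants, and $A_{mj}$ as an affinity. Then $Y$ is the response of one receptor type to an equal mixture of $s$ odorants. Under the assumptions of Theorem 1, $M$ types can handle a library of about $e^{C_0M/s}$ odorants. We now evaluate $C_0$ for broadly distributed affinities.

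### B. Evaluation

*Gamma weights.* Let $Y$ be gamma distributed with shape $\kappa$, so that the weights have density proportional to $x^{\kappa/s-1}e^{-x}$. Then $I(z)=z-\kappa-\kappa\ln(z/\kappa)$. With the digamma function $\psi$,

$$F(c)=\kappa(c-1-\ln c)+\kappa(\ln\kappa-\psi(\kappa)).$$

Consequently,

$$C_0=C_1=\kappa(\ln\kappa-\psi(\kappa)).\tag{13}$$

This tends to the Gaussian value $1/2$ as $\kappa\to\infty$, and to $1$ as $\kappa\to0$. Affinities spread over many orders of magnitude can thus nearly halve the number of receptor types.

*Adding rare strong affinities.* Let

$$Y=J+\zeta\Gamma+\zeta^2,\tag{14}$$

where $\zeta>0$, $J$ is Poisson with mean $\beta=1/5$, and $\Gamma$ is an independent gamma variable with shape $\kappa$.

**Corollary 1.** *For suitable $\kappa,\zeta>0$, the law (14) has $C_0=C_1>7/6$.*

*Proof.* The drift $d=\zeta^2$ is positive. For $c<1$, we have $cY<d$ with positive probability, so $F(c)=\infty$. Hence $C_0=C_1$. For any bounded random variable $\Theta$ with $\mathrm E[Y\Theta]\ge0$, the definition of $I$ gives

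$$C_1\ge\mathrm E[Y\Theta]-\mathrm E\Lambda(\Theta).$$

Here $\Lambda(\theta)=\zeta^2\theta+\beta(e^\theta-1)-\kappa\ln(1-\zeta\theta)$. Choose

$$\Theta=\begin{cases}\ln(\min\{J,n\}/\beta),&J\ge1,\\-\zeta^{-1}\min\{\kappa/\Gamma,n\},&J=0.\end{cases}$$

Write $H(\beta)=\mathrm E[J\ln(J/\beta)]$. Letting $\zeta\to0$ and then $n\to\infty$ gives

$$\mathrm E[Y\Theta]\to H(\beta)-\kappa e^{-\beta},\qquad-\mathrm E\Lambda(\Theta)\to e^{-\beta}\kappa\,\mathrm E\ln(1+\kappa/\Gamma).$$

The first limit is positive for small $\kappa$. The second is at least $e^{-\beta}$ times the quantity (13). As $\kappa\to0$, the resulting lower bound tends to

$$H(\beta)+e^{-\beta}\ge\tfrac15\ln5+e^{-1/5}\Big(1+\frac{\ln2}{25}+\frac{\ln3}{250}\Big)>1.1669>\frac76.\qquad∎$$

For $s=N^{o(1)}$, the best constant among all i.i.d. ensembles therefore lies between $1/(1+\ln2)>0.59$ and $6/7$. By Theorem 4, non-negative matrices with independent entries and at most $\frac67s\ln(N/s)$ rows suffice for every $s=o(N)$. These gains rely on small weights, and we do not claim that the stability constant in (5) stays bounded as $\kappa$ or $\zeta$ tends to zero.

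## VI. Application: Sparse Approximation without Regularization

### A. Comparison with NNBPDN

Theorem 3 shows that tuning does not change the threshold for the two dense laws of [1]. Sparse weights behave differently. Let $Y$ be Poisson with mean $\beta$. Then $I(z)=z\ln(z/\beta)-z+\beta$ and

$$F(c)=\beta(c\ln c-c+1)+cH(\beta).$$

Since $H(\beta)>0$,

$$C_0=\beta\big(1-e^{-H(\beta)/\beta}\big)<H(\beta)=C_1.$$

Moreover, $C_0<\beta$ and $H(\beta)\ge\beta\ln(1/\beta)$. The ratio of the two thresholds thus exceeds $\ln(1/\beta)$, which is unbounded. Non-negative weights alone do not make the penalty superfluous. A positive baseline does.

**Corollary 2.** *For admissible $Y$ and $d'>0$, we have $C_0(Y+d')=C_1(Y+d')$. As $d'\downarrow0$, this value tends to $C_1(Y)$.*

*Proof.* The equality follows from the positive drift, as in Corollary 1. The common value is

$$\min_{c\ge1}\mathrm E\,I\big(cY+(c-1)d'\big).$$

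The minimizers stay bounded, so Fatou's lemma shows that the lower limit is at least $C_1(Y)$. For the upper limit, insert a minimizer for $Y$. The shift does not increase $I^-$, and dominated convergence applies to $I^+$. ∎

In the setting of Theorem 1, adding a small constant $d'/s$ to every weight thus brings the untuned network arbitrarily close to the threshold of tuned NNBPDN on the original matrix.

The table lists thresholds in units of $s\ln N$, for $s\to\infty$ and $s=N^{o(1)}$.

| Law of the weights | Network | Tuned NNBPDN |
|---|---|---|
| Poisson, mean $0.2/s$ | 6.06 | 2.87 |
| Poisson, mean $1/s$ | 2.29 | 1.74 |
| Fixed sub-Gaussian, positive mean | 2 | 2 |
| Gamma, shape $1/s$ | 1.73 | 1.73 |
| Gamma, shape $0.1/s$ | 1.23 | 1.23 |
| Corollary 1 | $<6/7$ | $<6/7$ |
| Lower bound for every law | 0.59 | 0.59 |

### B. Relation to Existing Work

The closest earlier result is due to Kaibel [13], who found sharp thresholds for faces of fixed dimension of random $0/1$-polytopes. This corresponds to fair binary weights, fixed $s$, and known total signal mass. Comparing depth with a Cramér transform goes back to Dyer, Füredi and McDiarmid [14], and was extended to further product laws in [15]. Here the sparsity may grow and the law changes with it. The minimization over $c$, which separates the network from NNBPDN, accounts for the unknown total mass.

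For $s=\kappa=1$, the columns, divided by their sums, are uniform on a simplex. Theorem 1 and (13) then say that the convex hull of $N$ such points begins to fill the simplex at $\ln N\sim\gamma M$, where $\gamma$ is Euler's constant. Frieze, Pegden and Tkocz [16] proved the corresponding lower bound and an exponential upper bound.

Theorem 3 carries the constant of [5] over to unpenalized recovery with non-centered sub-Gaussian weights, outside the proportional regime of [6], [7]. Lemma 4 is an inexact dual certificate in the spirit of [17]. Broad and sparse affinity distributions were previously advocated on information-theoretic grounds in [18], [19], for different receptor models.

## VII. Conclusion

We determined the recovery thresholds of the NNLS network and of tuned NNBPDN for two classes of random weights. For fixed sub-Gaussian laws with positive mean, with $s\to\infty$ and $s=o(N)$, both equal $2s\ln(N/s)$. For admissible infinitely divisible laws and $s=N^{o(1)}$, they are $s\ln N/C_0$ and $s\ln N/C_1$. In this class, the law of the weights can save more than half of the measurements, and a positive baseline replaces the regularization parameter.

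The exact optimal constant between $0.59$ and $6/7$ remains open. So does the exact threshold for infinitely divisible weights when $s$ is a power of $N$, where Theorem 4 only gives an upper bound for an augmented matrix. We have also not compared the exact mean squared errors of the two methods under noise.
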